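\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ei}{Ei}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\li}{li}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal increasing nodes for the collocation of the Newton basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be the collocation matrix of the monic Newton basis at $n+1$ real nodes in increasing order. For equidistant nodes, the least growth rate of $\kappa_\infty(L)$ is known to be 3, attained on intervals of length 3. We also leave the position of the nodes free. If they are the first terms of a fixed increasing sequence, the least value of $\limsup\kappa_\infty(L)^{1/n}$ is $\exp(-\li(1/\mu))=2.1186\ldots$, where $\mu=1.4513\ldots$ is the Ramanujan--Soldner constant, and it is attained at $x_i=\log_\mu(i+1)$. If they may change with $n$, the least condition number is $\gamma^n$ up to polynomial factors, where $\gamma$ is given by an explicit integral and $1.86<\gamma<2.12$. The limit distribution of the optimal nodes is determined. No fixed interval length achieves the rate $\gamma$. The shortest intervals on which $\gamma^n$ is reached up to a polynomial factor have length asymptotic to $\log_\mu n$.
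\end{abstract}

\section{Introduction}
Divided differences are obtained from function values by solving a lower triangular system, whose matrix $L$ is the collocation matrix of the monic Newton basis. Carnicer, Khiar and Pe\~na \cite{CKP} computed $\kappa_\infty(L)$ at $n+1$ increasing equidistant nodes. They proved that $\kappa_\infty(L)\ge3^n$ for every interval length, and that the rate 3 is attained for length 3. This paper asks what happens to both numbers when the nodes need not be equidistant. We find the least growth rate over all increasing nodes, the distribution of the nodes that attain it, and the interval length that they need. We also solve the problem in which the nodes are added one at a time and never moved. For the monomial basis, the choice of optimal nodes is the problem of Gautschi \cite{Gautschi}, whose exponential rate was found by Beckermann \cite{Beckermann}.

The increasing order is the order of tabulated data, and it is the only one for which $L$ is totally positive \cite{KMRR}. It has a cost, since Newton interpolation at Leja points can have subexponential conditioning \cite{Reichel}. This cost has been studied through a scale invariant condition number of the Newton formula \cite{CKPjat}. Camargo \cite{Camargo} proved that this number grows exponentially for all monotone nodes in an interval and found its rate at Chebyshev nodes; see \cite{DNP} for the unit circle. That number involves the whole interval, and not only the nodes, so those results do not determine the least value of $\kappa_\infty(L)$. Nor does the Skeel condition number $\|\,|L|\,|L^{-1}|\,\|_\infty$, which gives the bound $3^n$ in \cite{CKP}: at the nodes $x_i=-q^i$ it tends to $2n+1$ as $q\to0^+$. To our knowledge, 3 is the lowest rate previously established for $\kappa_\infty(L)$ at increasing nodes.

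Section \ref{s2} expresses $\kappa_\infty(L)$ by means of a logarithmic kernel truncated on one side. In Section \ref{s3}, logarithmic nodes are shown to be optimal among all increasing sequences, with rate $2.1186\ldots$. Section \ref{s4} solves the extremal problem for the truncated kernel by a Wiener--Hopf factorization of the exponential integral. This gives a measure $\rho$ and a smaller constant $\gamma$. In Section \ref{s5}, the least condition number on an interval of any length $\ell\ge1$ is bounded from both sides. It follows that $\gamma$ is the optimal rate for increasing nodes, that $\rho$ is their limit distribution, and that the optimal interval length grows logarithmically with $n$.

\section{Basic notations and auxiliary results}\label{s2}
Let $x_0<\dots<x_n$, $n\ge1$, and $\omega_k(x):=\prod_{i<k}(x-x_i)$. The matrix $L:=(\omega_k(x_i))_{0\le i,k\le n}$ is lower triangular, and the explicit formula for divided differences gives
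\begin{equation}\label{inverse}
(L^{-1})_{kj}=\prod_{i\le k,\ i\ne j}\frac1{x_j-x_i},\qquad j\le k.
\end{equation}
We study $\kappa_\infty(L):=\|L\|_\infty\|L^{-1}\|_\infty$. Decreasing nodes reduce to increasing ones by a reflection, which only changes signs of entries. The letters $c,C$ denote positive absolute constants that may vary from line to line.

We measure the nodes from the last one, $z_i:=x_n-x_i$, so that $z_0>\dots>z_n=0$. Let $g(x):=\log^+x=\log\max(x,1)$ and
\[
K(x):=\begin{cases}\log|x|,&x\ge-1,\\0,&x<-1.\end{cases}
\]
Observe that $K$ is nonincreasing on $(-\infty,0)$ and increasing on $(0,\infty)$. We define
\begin{equation}\label{SB}
S:=\sum_{i=0}^ng(z_i),\qquad B:=-\min_{0\le j\le n}\sum_{i\ne j}K(z_i-z_j).
\end{equation}

\begin{lemma}\label{reduction}
We have $B\ge0$ and $e^{S+B}\le\kappa_\infty(L)\le(n+1)^2e^{S+B}$.
\end{lemma}
\begin{proof}
The largest entry of column $k$ of $L$ is $\omega_k(x_n)=z_0\cdots z_{k-1}$. Since the $z_i$ decrease, the maximum over $k$ is $e^S$. For fixed $j$, the modulus of (\ref{inverse}) is largest when $k$ is the last index with $x_k\le x_j+1$, and then it equals $\exp(-\sum_{i\ne j}K(z_i-z_j))$. So the largest modulus of an entry of $L^{-1}$ is $e^B$, and $B\ge0$ because $(L^{-1})_{00}=1$. Finally, the norm of a matrix of order $n+1$ lies between the largest modulus of an entry and $n+1$ times that number.
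\end{proof}

The proof works for any $p$-norm, so the general bounds below also hold for the spectral condition number.

For $0<\delta\le1$, let $K_\delta(x):=K(x+\delta)$ if $x\ge0$ and $K_\delta(x):=K(x-\delta)$ if $x\le0$. This function is continuous, concave on $(-\infty,0]$ and on $[0,\infty)$, and zero on $(-\infty,-1]$. It decreases to $K$ as $\delta\downarrow0$, and
\begin{equation}\label{Kdelta}
0\le K_\delta(x)-K(x)\le\log(1+\delta/|x|)\le\sqrt{\delta/|x|}.
\end{equation}

\begin{lemma}\label{potential}
The function $U(y):=\sum_{i=0}^nK_\delta(z_i-y)$ satisfies $U(y)\ge-B+\log\delta$ for all $y\ge0$.
\end{lemma}
\begin{proof}
The bound holds at each $z_j$, because $K_\delta\ge K$ and $K_\delta(0)=\log\delta$. Moreover, $U$ is concave on each $[z_{j+1},z_j]$ and nondecreasing on $[z_0,\infty)$.
\end{proof}

Let us recall the exponential integrals (see Chapter 6 of \cite{NIST}). With $\Ein(s):=\int_0^1(1-e^{-st})\,dt/t$ and Euler's constant $\gamma_E$, they are given on $\Omega:=\mathbb C\setminus(-\infty,0]$ by
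\[
\Ei(s):=\gamma_E+\log s-\Ein(-s),\qquad E_1(s):=\Ein(s)-\gamma_E-\log s.
\]
For $t>0$, we have $E_1(t)=\int_t^\infty e^{-x}dx/x$ and $\Ei(-t\pm i0)=-E_1(t)\pm i\pi$. We write $\hat h(s):=\int_{\mathbb R}h(x)e^{-sx}dx$, and functions defined on $(0,\infty)$ are extended by zero. Integrating $K$ separately over $(-1,0)$ and $(0,\infty)$, and $g$ by parts, we get
\begin{equation}\label{laplace}
\hat K(s)=-\frac{\Ei(s)}s,\qquad \hat g(s)=\frac{E_1(s)}s,\qquad \Re s>0.
\end{equation}
Since $\Ei'(s)=e^s/s$, the function $\Ei$ has a unique positive zero $\alpha=0.372507\ldots$, and $\hat K(\alpha)=0$. The number $\mu:=e^\alpha$ is the Ramanujan--Soldner constant, the zero of the logarithmic integral $\li$. We have $E_1(\alpha)=-\li(1/\mu)=0.750782\ldots$, and we set
\[
\gamma_0:=e^{E_1(\alpha)}=2.1186\ldots.
\]

A probability measure $\sigma$ on $[0,\infty)$ is called \emph{admissible} if it has no atoms, $\int g\,d\sigma<\infty$ and
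\[
u_\sigma(y):=\int K(z-y)\,d\sigma(z)\ge0,\qquad y\ge0.
\]
The quantiles of an admissible measure provide our upper bounds.

\begin{proposition}\label{quantiles}
Let $\sigma$ be admissible, $\ell\ge1$ and $m:=\sigma([0,\ell])>0$. If $\ell=z_0>\dots>z_n=0$ satisfy $\sigma([z_{i+1},z_i])=m/n$ for all $i<n$, then the nodes $x_i=\ell-z_i$ give
\[
\kappa_\infty(L)\le(n+1)^2\,\ell\,\exp\Big(\frac nm\int g\,d\sigma\Big).
\]
\end{proposition}
\begin{proof}
Fix $j$. We assign to each $i<j$ the interval $[z_{i+1},z_i]$ and to each $i>j$ the interval $[z_i,z_{i-1}]$, so that every interval is used once. On the interval assigned to $i$ we have $K(z-z_j)\le K(z_i-z_j)$. Since $u_\sigma(z_j)\ge0$,
\[
\frac mn\sum_{i\ne j}K(z_i-z_j)\ge\int_0^\ell K(z-z_j)\,d\sigma(z)\ge-\int_\ell^\infty\log(z-z_j)\,d\sigma(z)\ge-\int_\ell^\infty g\,d\sigma.
\]
Hence $B\le\frac nm\int_\ell^\infty g\,d\sigma$. As $g$ is nondecreasing, $S\le\log\ell+\frac nm\int_0^\ell g\,d\sigma$. The result follows from Lemma \ref{reduction}.
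\end{proof}

\section{Conditioning for increasing sequences of nodes}\label{s3}
In this section $x_0<x_1<\cdots$ is an infinite real sequence and $L_n$ is the matrix for $x_0,\dots,x_n$. The next lemma averages inequalities over all $n$, with a weight in the spirit of P\'olya peaks.

\begin{lemma}\label{weight}
Let $x_0=0$ and suppose that $\sum_ie^{-sx_i}$ has abscissa of convergence $a\in(0,\infty)$. Let $h$ be a measurable function on $[0,\infty)$ with $h(t)/(1+t)$ bounded. If $\sum_{x_i\le x}h(x-x_i)\le M$ for some $M>0$ and all $x\ge0$, then $\hat h(a)\le0$.
\end{lemma}
\begin{proof}
Suppose that $\hat h(a)>0$, and let $h_\pm$ be the positive and negative parts of $h$. Choose $0<\varepsilon<a$ such that $d:=\hat h_+(a+\varepsilon)-\hat h_-(a-\varepsilon)>0$. For $R>0$, let $W(x):=\exp(-ax-\varepsilon|x-R|+\varepsilon R)$. Then $W(x)\le e^{-(a-\varepsilon)x}$, with equality on $[0,R]$, and $\sum_iW(x_i)<\infty$. The slope of $\log W$ lies between $-a-\varepsilon$ and $-a+\varepsilon$, so
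\[
\int_{x_i}^\infty h(x-x_i)W(x)\,dx\ge d\,W(x_i).
\]
Summing over $i$, which is justified by absolute convergence, we obtain
\[
d\sum_{x_i\le R}e^{-(a-\varepsilon)x_i}\le M\int_0^\infty W(x)\,dx\le\frac M{a-\varepsilon}.
\]
Letting $R\to\infty$ contradicts the definition of $a$.
\end{proof}

\begin{theorem}\label{nested}
Every increasing real sequence satisfies
\[
\limsup_{n\to\infty}\kappa_\infty(L_n)^{1/n}\ge\gamma_0,
\]
and equality requires $\liminf x_n/\log n=1/\alpha$. For $x_i=\alpha^{-1}\log(i+1)=\log_\mu(i+1)$, we have $\lim\kappa_\infty(L_n)^{1/n}=\gamma_0$.
\end{theorem}
\begin{proof}
We begin with the last statement. Let $d\sigma=\alpha e^{-\alpha z}dz$ on $[0,\infty)$. Since $\hat K(\alpha)=0$ and $K\le0$ on $(-\infty,0)$,
\[
u_\sigma(y)=-\alpha\int_{-\infty}^0K(z-y)e^{-\alpha z}dz\ge0,\qquad y\ge0.
\]
So $\sigma$ is admissible, and $\int g\,d\sigma=E_1(\alpha)$. For $\ell=\alpha^{-1}\log(n+1)$ we have $m=n/(n+1)$, and the nodes of Proposition \ref{quantiles} are $x_i=\alpha^{-1}\log(i+1)$. Thus $\kappa_\infty(L_n)\le(n+1)^2\ell\gamma_0^{n+1}$. Conversely, $\log\kappa_\infty(L_n)\ge S\ge(n+1)\int_0^\ell g\,d\sigma$, and the limit follows.

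Now take any increasing sequence with finite upper limit. We may assume $x_0=0$. Let $\Gamma$ be larger than the logarithm of the upper limit. By Lemma \ref{reduction}, there is $M>0$ such that the quantities (\ref{SB}) for $L_n$ satisfy $S_n+B_n\le\Gamma n+M$ for all $n$. We have $B_n\ge0$ and, taking $j=n$, $B_n\ge-\sum_{i<n}\log(x_n-x_i)$. Therefore
\begin{equation}\label{twosums}
\sum_{i<n}\log^+(x_n-x_i)\le\Gamma n+M,\qquad \sum_{i<n}\log^+\frac1{x_n-x_i}\le\Gamma n+M.
\end{equation}
In one of these sums at least $n/2$ terms are not smaller than $|\log(x_n-x_{\lfloor n/2\rfloor})|$, so this quantity is bounded. By iteration, $x_n/\log(n+1)$ lies between two positive constants. Hence the abscissa of convergence of $\sum e^{-sx_i}$, which is $a=\limsup(\log n)/x_n$, belongs to $(0,\infty)$.

Fix $\delta\in(0,1)$ and consider, for $t\ge0$,
\[
h_1(t):=g(t),\qquad h_2(t):=g(t)-K_\delta(t-1),\qquad h_3(t):=\log^+\frac1{t+\delta}.
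\]
We claim that, if $x_n\le x<x_{n+1}$,
\begin{equation}\label{claim}
\sum_{i\le n}h_k(x-x_i)\le\Gamma(n+1)+M+\log(1/\delta),\qquad k=1,2,3.
\end{equation}
For $k=1$ the sum is at most $S_{n+1}$. For $k=2$, Lemma \ref{potential} for $x_0,\dots,x_{n+1}$ at $y=x_{n+1}-x+1$ also gives $-\sum_{i\le n}K_\delta(x-1-x_i)\le B_{n+1}+\log(1/\delta)$, since the term $i=n+1$ vanishes. For $k=3$, the term $i=n$ is at most $\log(1/\delta)$ and the others are bounded by (\ref{twosums}).

By (\ref{claim}), Lemma \ref{weight} applies to $h_k-\Gamma$ and yields $\Gamma\ge a\hat h_k(a)$. Letting $\delta\to0$ and using (\ref{laplace}),
\[
\Gamma\ge\max\{E_1(a),\ E_1(a)+e^{-a}\Ei(a),\ \Ein(a)\}.
\]
The number $a$ does not depend on $\Gamma$. So it remains to see that this maximum, which is at least $E_1(\alpha)$ for $a=\alpha$, exceeds $E_1(\alpha)$ for $a\ne\alpha$. For $a<\alpha$, we have $E_1(a)>E_1(\alpha)$. For $a\ge1$, we have $\Ein(a)\ge\Ein(1)>0.79$. For $\alpha<a<1$, let $p(a):=e^a(E_1(a)-E_1(\alpha))+\Ei(a)$. Then $p(\alpha)=0$ and, since $E_1(1)>0.219$,
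\[
e^{-a}p'(a)=\frac{1-e^{-a}}a+E_1(a)-E_1(\alpha)>0.632+0.219-0.751>0.
\]
Hence $p(a)>0$, that is, $E_1(a)+e^{-a}\Ei(a)>E_1(\alpha)$.
\end{proof}

Table \ref{table} shows that the gain over equidistant nodes is already visible at low degrees.

\begin{table}[h]
\centering
\caption{Rounded values of $\kappa_\infty(L)$. The equidistant values are from \cite{CKP}.}\label{table}
\smallskip
\begin{tabular}{lll}
\hline
$n$&equidistant on $[0,3]$&$x_i=\log_\mu(i+1)$\\
\hline
3&32&18.3\\
4&101.2&42.2\\
5&302.7&95.9\\
9&$2.40\times10^4$&$2.35\times10^3$\\
\hline
\end{tabular}
\end{table}

\section{The optimal distribution of the nodes}\label{s4}
When the nodes may change with $n$, the exponential distribution can be improved. In this section we construct the best admissible measure $\rho$ and a dual measure $\nu$ that certifies its optimality. Comparing potentials with a dual measure is a standard device of potential theory (cf.\ \cite{ST}). Here the kernel is not symmetric, and the main difficulty is to prove that $\nu$ is positive.

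We use the following facts (see Chapters 1--3 and 7 of \cite{SSV}, and Section XIII.5 of \cite{Feller} for the last one).
\begin{itemize}
\item[(a)] Let a function be holomorphic in $\Omega$, positive on $(0,\infty)$, with limit 0 at $+\infty$ and nonpositive imaginary part in the upper half-plane. Then it is the Laplace transform of a completely monotone function.
\item[(b)] If $T\ge0$ is nonincreasing and integrable on $(0,\infty)$, then $1/(1+s\hat T(s))$ is the Laplace transform of a probability measure on $[0,\infty)$.
\item[(c)] A nonzero completely monotone function is positive and log-convex.
\item[(d)] If $v\ge0$ is monotone and $\hat v(s)\sim1/(s\log(1/s))$ as $s\to0^+$, then $v(y)\sim1/\log y$ as $y\to\infty$.
\end{itemize}

Let $\eta(t):=\pi^{-1}\arctan(E_1(t)/\pi)$ for $t>0$. For $s\in\Omega$ we define
\begin{equation}\label{VP}
V(s):=c_0\,s^{-1/2}\exp\int_0^\infty\frac{\eta(t)}{s+t}\,dt,\qquad P(s):=-s\Ei(s)V(s),
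\end{equation}
where $c_0>0$ is fixed below. Since $\eta$ is integrable, and Lipschitz on $[1/4,\infty)$, the integral is bounded for $|s|\ge1$. Since $0<\eta<1/2$ and $\int_0^\infty\Im s\,|s+t|^{-2}dt=\arg s$, we have $-\arg s<\arg V(s)<0$ for $\Im s>0$. By (a), there are completely monotone functions $v$ and $r$ with
\begin{equation}\label{vr}
\hat v(s)=V(s),\qquad \hat r(s)=\frac1{sV(s)},\qquad\text{and so}\qquad v*r=1\ \text{ on }(0,\infty).
\end{equation}
We also have
\begin{equation}\label{holder}
h\,v(h)\le\int_0^hv(x)\,dx\le eV(1/h)\le C\sqrt h,\qquad0<h\le1.
\end{equation}
Let $T(x):=\int_0^{1-x}v(y)\,dy/(x+y)$ for $0<x<1$, and $T(x):=0$ otherwise. This function decreases from $+\infty$ to 0 on $(0,1)$.

\begin{lemma}\label{factor}
The function $P$ extends to an entire function, and $c_0$ can be chosen so that $P(0)=1$. With this choice, $w:=K*v$ is locally absolutely continuous, $w'=1$ on $(0,\infty)$, $w'(x)=-T(-x)$ for $x<0$, and
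\begin{equation}\label{PT}
P(s)=1-s\int_0^1e^{sx}T(x)\,dx.
\end{equation}
\end{lemma}
\begin{proof}
Let $s\to-t<0$ from the upper half-plane. The arguments of $s$, $-\Ei(s)$ and $V(s)$ tend to $\pi$, $-\pi/2+\pi\eta(t)$ and $-\pi/2-\pi\eta(t)$, respectively. Their sum is zero, so $P$ extends to $\mathbb C\setminus\{0\}$ by reflection. Near the origin, $-\Ei(s)$ has positive real part. Thus $\Im\log P$ is bounded in a small upper half-disc and vanishes on both real radii. By reflection, $\log P$ is holomorphic with bounded imaginary part in a punctured disc, and its singularity is removable. So $P$ is entire and $P(0)>0$.

By (\ref{holder}), $v$ is locally in $L^{3/2}$. As $K$ is locally in $L^3$, the function $w$ is continuous. It vanishes on $(-\infty,-1]$, and $\hat w(s)=P(s)/s^2$ by (\ref{laplace}). For $\Re s\le1$ and $|s|\ge1$, $\Ei$ is bounded, and so $|P(s)|\le C|s|^{1/2}$. Hence we can invert the transform on the line $\Re s=1$ and, for $x\ge0$, close the contour to the left. The residue at the origin gives $w(x)=x+P'(0)$ for $x\ge0$.

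For $0<x<1$, we have $w(-x)=\int_0^{1-x}\log(x+y)v(y)\,dy$, whose derivative with respect to $x$ is $T(x)$. Since $w$ is continuous, $T$ is integrable and $w$ is locally absolutely continuous. Formula (\ref{PT}) says that $P(s)/s$ is the transform of $w'$.
\end{proof}

\begin{proposition}\label{primal}
There is an admissible measure $\rho$ such that
\begin{equation}\label{rho}
\int e^{sz}d\rho(z)=\frac1{P(s)},\qquad\Re s<\alpha.
\end{equation}
It satisfies $u_\rho=0$ almost everywhere on $(0,\infty)$ and $r(t)=\int d\rho(z)/(z+t)$ for $t>0$. Its tail $F(z):=\rho((z,\infty))$ equals $\rho*T$ almost everywhere on $(0,\infty)$, and
\begin{equation}\label{tail}
e^{-\alpha(z+1)}\le F(z)\le e^{-\alpha z},\qquad z\ge0.
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{PT}), $P(-s)=1+s\hat T(s)$. So (b) gives a probability measure $\rho$ satisfying (\ref{rho}) for $s\le0$. The transform of $F$ on $(0,\infty)$ is $(1-1/P(-s))/s=\hat T(s)/P(-s)$, whence $F=\rho*T$ almost everywhere. Since $T(0^+)=\infty$ and $F\le1$, there are no atoms.

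Let $\Pi$ be the positive measure $-dT$ on $(0,1]$. Then $P(s)=1+\int(1-e^{st})\,d\Pi(t)$. Subtracting $P(\alpha)=0$, we get
\[
P(s)=\Big(1-\frac s\alpha\Big)\int_0^1e^{sx}q(x)\,dx,\qquad q(x):=\alpha\int_x^1e^{\alpha(t-x)}d\Pi(t).
\]
Taking $s=0$ shows that $q$ is a probability density. Therefore $\rho*q$ is the density $\alpha e^{-\alpha z}$, that is,
\begin{equation}\label{Fq}
\int_0^1F(z-x)q(x)\,dx=e^{-\alpha z},\qquad z\ge0,
\end{equation}
where $F=1$ on $(-\infty,0)$. As $F$ is nonincreasing, (\ref{tail}) follows. Then (\ref{rho}) extends to $\Re s<\alpha$.

For $0<\Re s<\alpha$, Fubini's theorem gives
\[
\int_{\mathbb R}u_\rho(-t)e^{-st}dt=\frac{\hat K(s)}{P(s)}=\frac1{s^2V(s)}=\frac{\hat r(s)}s.
\]
Hence, almost everywhere, $u_\rho(-t)=0$ for $t<0$ and $u_\rho(-t)=\int_0^tr$ for $t>0$. For $t>0$ both sides are smooth, and differentiation gives the formula for $r$. Finally, $u_\rho$ is a decreasing limit of the continuous functions $\int K_\delta(z-y)\,d\rho(z)$. So it is upper semicontinuous, and $u_\rho\ge0$ at every point of $[0,\infty)$.
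\end{proof}

\begin{remark}
The function $s\Ei(s)$ is the Laplace exponent of a Cauchy process whose upward jumps are capped at 1. In this language, $-s\Ei(s)=P(s)/V(s)$ is its Wiener--Hopf factorization, $\rho$ is the law of its overall supremum, and the upper bound in (\ref{tail}) is Lundberg's inequality. The ideas of the two proofs above come from fluctuation theory. In particular, entire Wiener--Hopf factors of processes with bounded positive jumps are studied in \cite{KP}.
\end{remark}

We define $\gamma$ by
\begin{equation}\label{gamma}
\log\gamma:=\int g\,d\rho=\int_1^\infty\frac{F(z)}z\,dz=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\frac{E_1(s)}{sP(s)}\,ds,\qquad0<b<\alpha.
\end{equation}
The last expression comes from the absolutely convergent inversion of $\hat g$ and from (\ref{rho}).

\begin{proposition}\label{enclosure}
We have $1.86<\gamma<\gamma_0$.
\end{proposition}
\begin{proof}
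By (\ref{tail}), $\log\gamma\le E_1(\alpha)$. Equality would give $F(z)=e^{-\alpha z}$ on $[1,\infty)$, which contradicts (\ref{Fq}) at $z=2$.

For $0\le y\le1$, we have $u_\rho(y)=\int\log|z-y|\,d\rho(z)$. The mean of $\log|z-y|$ with respect to the arcsine distribution of $[0,1]$ is $-\log4+\int_1^{\max(z,1)}dt/\sqrt{t(t-1)}$. Since $u_\rho=0$ almost everywhere, $\int_1^\infty F(t)\,dt/\sqrt{t(t-1)}=\log4$. Thus, by (\ref{tail}),
\[
E_1(\alpha)-\log\gamma=\int_1^\infty\frac{e^{-\alpha t}-F(t)}t\,dt\le\int_1^\infty\frac{e^{-\alpha t}\,dt}{\sqrt{t(t-1)}}-\log4.
\]
The last integral is $e^{-\alpha/2}$ times the Macdonald function of order 0 at $\alpha/2$, and equals $1.5114\ldots$. So $\log\gamma>0.625$.
\end{proof}

A rough evaluation of the first residues in (\ref{gamma}), at $\alpha$ and at the zeros of $\Ei$ near $3\pm6i$, gives $\gamma\approx1.99$. We have no error bound for this value, and it is not used below.

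\begin{proposition}\label{dual}
There is a probability measure $\nu$ on $[0,\infty)$ such that, for $z\ge0$,
\begin{gather}
\int K(z-y)\,d\nu(y)=g(z)-\log\gamma,\label{dual1}\\
\int(K_\delta-K)(z-y)\,d\nu(y)\le C\sqrt\delta,\label{dual2}
\end{gather}
and $\nu((y,\infty))\ge c/\log y$ for $y\ge2$. Moreover, for each $f\in C^2[0,\infty)$ with compact support, there are $C_f>0$ and a signed measure $\nu_f$ of total mass zero such that $|\nu_f|\le C_f\nu$ and
\begin{equation}\label{dual3}
\int K(z-y)\,d\nu_f(y)=f(z)-\int f\,d\rho,\qquad z\ge0.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: an integrated identity.} Let $f$ be Lipschitz and piecewise $C^1$ on $[0,\infty)$. We define $\phi_f(t):=\int f'(t+z)\,d\rho(z)$ for $t>0$, and $N_f:=v*\phi_f$. The function $N_f$ vanishes on $(-\infty,0]$. Since $v$ is decreasing, (\ref{holder}) gives
\begin{equation}\label{Nholder}
|N_f(y+h)-N_f(y)|\le2\|\phi_f\|_\infty\int_0^hv\le C\|\phi_f\|_\infty\sqrt h,\qquad0<h\le1.
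\end{equation}
By Lemma \ref{factor}, $K*N_f=w*\phi_f$ is of class $C^1$ and, for $z\ge0$,
\[
(K*N_f)'(z)=\int_0^z\phi_f(t)\,dt-\int_0^1T(x)\phi_f(z+x)\,dx.
\]
The first integral is $\int f(z+x)\,d\rho(x)-\int f\,d\rho$. Since $\rho*T=F$, the second one is $\int_0^\infty f'(z+x)F(x)\,dx=\int f(z+x)\,d\rho(x)-f(z)$. Hence
\begin{equation}\label{integrated}
(K*N_f)'(z)=f(z)-\int f\,d\rho,\qquad z\ge0.
\end{equation}

\emph{Step 2: $N:=N_g$ increases on $[1,\infty)$.} We have
\[
\phi_g(t)=\int_{z>1-t}\frac{d\rho(z)}{z+t}=r(t)-\psi(t),\qquad\psi(t):=\int_{z\le1-t}\frac{d\rho(z)}{z+t}.
\]
The function $\psi$ vanishes for $t\ge1$. Its integral $\beta$ is finite because $\psi\le r$, and positive by (\ref{tail}). By (\ref{vr}), $N=1-v*\psi$ on $(0,\infty)$. Since $v$ and $-v'$ are nonincreasing, for $y>1$,
\begin{equation}\label{Nlarge}
\beta v(y)\le1-N(y)\le\beta v(y-1),\qquad N'(y)\ge\beta|v'(y)|.
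\end{equation}
By (\ref{VP}), $V(s)\sim1/(s\log(1/s))$ as $s\to0^+$, so $v(y)\sim1/\log y$ by (d). In particular $v$ is not constant, $v'<0$ by (c), and $N(y)\to1$ as $y\to\infty$.

\emph{Step 3: $N$ increases on $[0,1]$.} On $(0,1]$ we have $\phi_g(t)\ge\int_{z>1}d\rho(z)/(z+1)>0$. Choose $\varepsilon>0$ such that $\phi_g\ge\varepsilon$ on $(0,1]$ and $N'\ge\varepsilon v$ on $(1,4]$. The function $\tilde N(y):=N(y)-\varepsilon\int_0^yv$ is $N_f$ for $f(z)=g(z)-\varepsilon z$. It is nonnegative on $(-\infty,1]$ and nondecreasing on $[1,4]$.

Fix $0<h<1$ and let $D(y):=\tilde N(y+h)-\tilde N(y)$. Then $D$ is continuous, vanishes on $(-\infty,-1]$, and is nonnegative on $(-\infty,0]\cup[1,3]$. By (\ref{integrated}), $(K*D)'(z)=g(z+h)-\varepsilon h$ on $(0,1)$. So $K*D$ is convex on $(0,1)$.

Suppose that $\min_{[0,1]}D=-d<0$. The set $J:=\{y\le3:D(y)\le-d/3\}$ is a compact subset of $(0,1)$. Let $D_*$ be the convolution of $D$ with a smooth probability density of small support. If the support is small enough, then $|D_*-D|<d/3$ on $(-\infty,3]$ and $(K*D_*)''\ge0$ on $J$. The minimum of $D_*$ on $(-\infty,3]$ is negative and is attained at some $y\in J$, where $D_*'(y)=0$. Two integrations by parts give
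\[
(K*D_*)''(y)=-\int_{-1}^\infty\frac{D_*(y-x)-D_*(y)}{x^2}\,dx-\big(D_*(y+1)-D_*(y)\big).
\]
Both differences are nonnegative, and the first one is positive for large $x$. Thus $(K*D_*)''(y)<0$, a contradiction. Therefore $D\ge0$ on $[0,1]$ for every $h$, and $\tilde N$ is nondecreasing on $[0,1]$.

\emph{Step 4: the measure $\nu$.} By Steps 2 and 3, $\nu:=dN$ is a probability measure. It dominates a positive multiple of $v(y)\,dy$ on each bounded interval, and its tail bound follows from (\ref{Nlarge}). By (\ref{Nholder}), $\nu((z-t,z+t))\le C\sqrt t$ for all $z$ and all $t>0$. So (\ref{Kdelta}) gives
\[
\int(K_\delta-K)(z-y)\,d\nu(y)\le C\int_0^\infty\frac{\delta\sqrt t}{t(t+\delta)}\,dt=C\pi\sqrt\delta,
\]
which is (\ref{dual2}). Hence $K*\nu$ is a uniform limit of continuous functions. It coincides with $(K*N)'$ as a distribution, and therefore everywhere. Now (\ref{integrated}) yields (\ref{dual1}).

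\emph{Step 5: the measures $\nu_f$.} Let $f\in C^2[0,\infty)$ vanish on $[R,\infty)$, and let $\nu_f:=dN_f$. Then $\phi_f$ is of class $C^1$ and vanishes on $[R,\infty)$. On $(0,R+2]$, the density $N_f'=\phi_f(0^+)v+v*\phi_f'$ is bounded in modulus by a multiple of $v$. For $y>R+2$, we have $N_f'(y)=\int_0^Rv'(y-t)\phi_f(t)\,dt$, which is bounded by a multiple of $|v'(y-R)|$. By (c), the ratio $|v'(y-R)|/|v'(y)|$ is nonincreasing, and hence bounded for $y>R+2$. Together with (\ref{Nlarge}) and Step 4, this gives $|\nu_f|\le C_f\nu$. The total mass is $\lim_{y\to\infty}N_f(y)=0$, because $v(y)\to0$. Finally, (\ref{dual3}) follows from (\ref{integrated}) as in Step 4.
\end{proof}

\section{Asymptotic analysis and optimal interval length}\label{s5}
Let $\kappa_n(\ell)$ be the infimum of $\kappa_\infty(L)$ over all nodes $x_0<\dots<x_n$ with $x_n-x_0\le\ell$. Let $\kappa_n^*:=\inf_\ell\kappa_n(\ell)$. The following bounds are uniform in the degree and in the length.

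\begin{theorem}\label{bounds}
There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\ell\ge1$,
\[
\frac c{n^2}\exp\Big(\frac{c\,n\,e^{-\alpha\ell}}{\log(\ell+1)}\Big)\le\frac{\kappa_n(\ell)}{\gamma^n}\le(n+1)^2\,\ell\,\exp\big(C\,n\,e^{-\alpha\ell}\big).
\]
\end{theorem}
\begin{proof}
For the upper bound, we apply Proposition \ref{quantiles} to $\rho$. By (\ref{tail}), $m\ge1-e^{-\alpha\ell}$, so $n/m\le n+Cne^{-\alpha\ell}$.

For the lower bound, take any increasing nodes with $x_n-x_0\le\ell$. Let $\delta:=n^{-2}$ and $B':=B+2\log n$. By Lemma \ref{potential}, $U\ge-B'$ on $[0,\infty)$, and $U=0$ on $[\ell+1,\infty)$. Let $\tau:=\nu((\ell+1,\infty))$. Integrating with respect to $\nu$ and using (\ref{dual1}) and (\ref{dual2}),
\[
-(1-\tau)B'\le\int U\,d\nu\le S-(n+1)\log\gamma+C(n+1)\sqrt\delta.
\]
By Lemma \ref{reduction},
\begin{equation}\label{lower}
\log\kappa_\infty(L)\ge S+B\ge n\log\gamma-2\log n+\tau B'-C.
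\end{equation}

It remains to bound $B'$ from below. Since $\hat K(\alpha)=0$, (\ref{Kdelta}) gives $\hat K_\delta(\alpha)\le C\sqrt\delta$. Hence
\[
\int_{\mathbb R}U(y)e^{\alpha y}dy=\hat K_\delta(\alpha)\sum_{i=0}^ne^{\alpha z_i}\le Ce^{\alpha\ell}.
\]
For $y<0$ we have $U(y)\ge(n+1)\log|y|$. Using $\hat K(\alpha)=0$ again,
\[
\int_{-\infty}^0e^{\alpha y}\log|y|\,dy=\int_0^1e^{\alpha x}\log\frac1x\,dx\ge1.
\]
Therefore $n+1-B'e^{\alpha(\ell+1)}/\alpha\le Ce^{\alpha\ell}$, and so $B'\ge cne^{-\alpha\ell}-C$. Since $c/\log(\ell+1)\le\tau\le1$, the result follows from (\ref{lower}).
\end{proof}

We can now describe the optimal rate, the optimal length and the optimal nodes.

\begin{theorem}\label{main}
Let $\rho$ and $\gamma$ be given by (\ref{rho}) and (\ref{gamma}), and let $\ell_n\ge1$.
\begin{itemize}
\item[(i)] For all $n\ge1$,
\[
c\,n^{-2}\gamma^n\le\kappa_n^*\le C\,n^2\log(n+1)\,\gamma^n.
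\]
\item[(ii)] We have $\kappa_n(\ell_n)^{1/n}\to\gamma$ if and only if $\ell_n\to\infty$.
\item[(iii)] The quotient $\kappa_n(\ell_n)/\gamma^n$ is bounded by a power of $n$ for large $n$ if
\[
\alpha\ell_n\ge\log n-\log\log n,
\]
and only if
\[
\alpha\ell_n\ge\log n-\log\log n-\log\log\log n-O(1).
\]
\item[(iv)] If increasing nodes, depending on $n$, satisfy $\kappa_\infty(L)^{1/n}\to\gamma$, then the uniform probability measures on the points $x_n-x_0,\dots,x_n-x_n$ converge weakly to $\rho$.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bound in (i) holds for each $\ell$ by Theorem \ref{bounds}. The upper bound is the case $\ell=\alpha^{-1}\log(n+1)$.

Since $\kappa_n(\ell)$ is nonincreasing in $\ell$, we may replace $\ell_n$ by $\min(\ell_n,\alpha^{-1}\log(n+1))$ in the upper bound of Theorem \ref{bounds}. This proves that the conditions in (ii) and (iii) are sufficient. If $\ell_n$ has a bounded subsequence, the lower bound gives $\limsup\kappa_n(\ell_n)^{1/n}>\gamma$. If the quotient in (iii) is bounded by a power of $n$, it gives $ne^{-\alpha\ell_n}=O(\log n\,\log(\ell_n+1))$. For those $n$ with $\alpha\ell_n\le\log n$, we have $\log(\ell_n+1)=O(\log\log n)$, and the necessary condition follows by taking logarithms. For the other $n$ it is trivial.

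For (iv), let $f\in C^2[0,\infty)$ have compact support. By Proposition \ref{dual}, $\nu\pm\nu_f/C_f$ are probability measures dominated by $2\nu$. We integrate the inequality $U\ge-B-2\log n$, with $\delta=n^{-2}$, with respect to each of them. By (\ref{dual1})--(\ref{dual3}) and Lemma \ref{reduction},
\[
\Big|\sum_{i=0}^nf(z_i)-(n+1)\int f\,d\rho\Big|\le C_f\Big(\log\frac{\kappa_\infty(L)}{\gamma^n}+2\log n+C\Big).
\]
The right-hand side is $o(n)$. Since $\rho$ is a probability measure, convergence for these functions implies weak convergence.
\end{proof}

Let us compare the three problems. For equidistant nodes, the best rate is 3 and the best length is 3 \cite{CKP}. For a fixed increasing sequence, the best rate is $\gamma_0=2.1186\ldots$, attained at $\log_\mu(i+1)$. For arbitrary increasing nodes it is $\gamma<\gamma_0$, attained at the quantiles of $\rho$, measured from the right end of an interval of length $\log_\mu(n+1)$. By Theorem \ref{bounds}, the rate on an interval of fixed length $\ell$ exceeds $\gamma$ by an amount of order $\mu^{-\ell}$, up to a factor $\log(\ell+1)$. Thus the constant optimal length 3 is replaced by $\log_\mu n\approx2.68\log n$. The exact power of $n$ in Theorem \ref{main}(i) remains open.

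\end{document}
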